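\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Arbitrary Weights: Sharp Risk Bounds for Multi-Rate Conformal Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online conformal methods often avoid tuning a step size by running $K$ experts at different rates and averaging their thresholds. Each expert has long-run violation frequency $\alpha$, but their average need not. The recent CARM framework for super-resolution trust masks asks for a guarantee that holds for all aggregation weights, and obtains $K\alpha$ from a union bound. We determine what such a guarantee costs when the conditional violation probability is $L$-Lipschitz in the expert's state, a property that one shared random dither enforces on any stream. For rates $\eta_1\le\dots\le\eta_K$, the violation frequency is at most $1-(1-\alpha)\prod_{k\ge2}(1-\alpha+\alpha\eta_{k-1}/\eta_k)$, which never exceeds $\alpha(1+\ln(\eta_K/\eta_1))$. For every pool of rates, it is also at most an explicit constant $\Gamma(\alpha,L)$, which equals $\alpha+(L-1)/e$ for $L$ near one and behaves like $\sqrt{\alpha(L-1)}$ for small $\alpha$. Both bounds allow delayed, windowed feedback and hold up to remainders that vanish with the largest step size, uniformly in $K$. Periodic streams show that the first constant is exact, and that the second is exact whenever it is at most $\alpha+(1-\alpha)/e$.
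\end{abstract}

\section{Introduction}

A conformal trust mask keeps the pixels of a super-resolved image whose uncertainty lies below a calibrated threshold~\cite{adame}. On a drifting stream, the threshold can be corrected online by adaptive conformal inference (ACI)~\cite{aci} or its extension to general risks~\cite{feldman}. The best step size depends on the unknown speed of the drift. AgACI~\cite{agaci} and DtACI~\cite{dtaci} therefore run several step sizes in parallel and combine the resulting experts.

The experts' long-run guarantee does not automatically pass to their combination, and most analyses recover it by restricting the weights. The long-run coverage theorem for DtACI gives exact coverage when the parameters of the weight update decay to zero~\cite[Thm.~3.2]{dtaci}. Conformal online model aggregation assumes that weights and errors are negatively correlated~\cite{coma}. Stable selection limits how far a randomized choice may depart from a reference distribution~\cite{hegazy}, and PID-Expert aggregation assumes a negative-drift condition on the combined system~\cite{pidexpert}.

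Zhang et al.~\cite{carm} take a different route with CARM. Their analysis allows any weights and bounds the violation frequency by $K\alpha$, where $K$ is the number of experts and $\alpha$ is the level at which they run. To our knowledge, this is the best available bound for unrestricted weights. It is tight for unrelated prediction sets~\cite{hegazy}, and it is vacuous once $K\ge1/\alpha$. CARM's experts, however, follow the same recursion on the same nested masks and differ only in speed. We ask how often an arbitrary average of such experts can violate its target.

We answer this question for smooth streams and small step sizes. The answer depends on the spacing of the rates and on the smoothness of the stream, and it stays below one however many experts are placed in a fixed range of rates. Our contributions are the following.
\begin{enumerate}
\item We prove a bound that depends on the pool through the ratios of consecutive rates. Its leading term is strictly below $K\alpha$ for every $K\ge2$.
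\item We prove a second bound whose leading term does not depend on the pool. After dithering, both bounds hold without distributional assumptions.
\item We construct periodic streams that attain the two constants, and show that CARM's exponential weights can be as bad as the worst weights.
\end{enumerate}

\section{Problem Setup and Motivation}

On day $t$, each pixel $p$ has an uncertainty score $U_t(p)$ and a distortion $\tilde e_t(p)\in[0,1]$. Following~\cite{carm}, the risk of a threshold $\tau$ is
\[
r_t(\tau)=\max\{\tilde e_t(p):U_t(p)\le\tau\},\qquad \max\emptyset=0 .
\]
Fix $\alpha\in(0,1)$ and a \emph{pool} of rates $0<\eta_1\le\dots\le\eta_K$. Expert $k$ holds a state $x_t^k$ and proposes the threshold $Q_t(x_t^k)$, where the \emph{link} $Q_t$ is nondecreasing and common to all experts. CARM's rule for matching a state to a candidate threshold is one such link. The \emph{feedback curve} is $v_t(x)=\one\{r_t(Q_t(x))>\alpha\}$, and we write $v_t^k=v_t(x_t^k)$. With delay $d\ge0$ and window $w\ge1$, the states follow
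\begin{equation}\label{eq:update}
x_{t+1}^k=x_t^k+\eta_k\Big(\alpha-\frac1w\sum_{j=t-d-w+1}^{t-d}v_j^k\Big).
\end{equation}
The initial states $x_1^k$ and the warm-start values $v_j^k$, $j\le0$, are arbitrary numbers in $[0,1]$. ACI is the case $d=0$, $w=1$. Our upper bounds use only the following properties, so they also cover real-valued feedback.

\begin{assumption}
\emph{(A1)} Each $v_t:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $(1,\infty)$.\\
\emph{(A2)} The stream is \emph{$L$-smooth}: $(v_t)$ is adapted to a filtration $(\mathcal F_t)$, and $x\mapsto\E[v_t(x)\mid\mathcal F_{t-1}]$ is $L$-Lipschitz.
\end{assumption}

The boundary values in (A1) are the usual ACI convention. A nonpositive state proposes a safe mask, and a state above one is recorded as a violation, which can only overstate the risk. Assumption (A2) forces $L\ge1$, and $L=1$ describes a perfectly calibrated link. It is the Lipschitz condition of~\cite[Sec.~3.2]{dtaci} and a form of the smoothed adversary of~\cite{rst,hrs}. It places no limit on how quickly the distribution changes.

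The deployed threshold is $\tau_t=\sum_k\omega_t^kQ_t(x_t^k)$ with $\omega_t$ in the simplex. Let $\mathrm{VR}$ and $\mathrm{Risk}$ be the averages of $\one\{r_t(\tau_t)>\alpha\}$ and $r_t(\tau_t)$ over $t\le T$. Define the \emph{envelope} and its violation frequency by
\[
\hat x_t=\max_kx_t^k,\qquad V_T=\frac1T\sum_{t=1}^T\E\,v_t(\hat x_t).
\]
Since $\tau_t\le Q_t(\hat x_t)$, all weights, even those chosen in hindsight, satisfy
\begin{equation}\label{eq:reduce}
\E\,\mathrm{VR}\le V_T,\qquad \E\,\mathrm{Risk}\le\alpha+(1-\alpha)V_T .
\end{equation}
The envelope is itself deployed by a user who always takes the largest proposed mask. The price of arbitrary weights is therefore the worst-case value of $V_T$. Throughout, we write
\[
R=\eta_K/\eta_1,\qquad n=d+(w+1)/2,\qquad \lambda=Ln\eta_K .
\]

\section{Our Method}

We bound $V_T$ with two potentials that follow the whole pool at once. The first is a weighted sum, over $k$, of the highest state among the $k$ slowest experts. This highest state rises by at most $\alpha\eta_k$ per day. When it violates, it falls at least as fast as the slowest violator, unless a non-violator lies just below it. Smoothness makes that exception rare. Put $\eta_0=0$ and
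\begin{equation}\label{eq:Lambda}
\theta_k=1-\alpha+\alpha\frac{\eta_{k-1}}{\eta_k},\qquad
\Lambda=1-\prod_{k=1}^K\theta_k .
\end{equation}

\begin{theorem}[Bound for a given pool]\label{thm:pool}
Under (A1) and (A2), for every $T\ge1$,
\[
V_T\le\Lambda+L\eta_K(2d+w)+\frac1T\Big(\frac1{\eta_1}+\frac n\alpha\Big).
\]
Moreover, $\Lambda\le1-(1-\alpha)R^{-\alpha}\le\alpha(1+\ln R)$ for every $K$.
\end{theorem}

Equal rates give $\Lambda=\alpha$. As the rates separate, $\Lambda$ increases to $1-(1-\alpha)^K$, the value for $K$ independent tests.

The second potential removes the dependence on $R$. For a level $z$, it records the largest height of an expert above $z$, measured in units of that expert's rate. It shows that, on any stream, the fixed state $z$ violates on at most an $\alpha$ fraction of the days on which the envelope exceeds $z$, apart from days on which the envelope is close to $z$. This is an online version of Riesz's rising-sun argument~\cite{riesz}. The best way to combine these inequalities over $z$ involves the classical function
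\[
N(s)=\sum_{j=0}^{\lfloor s\rfloor}\frac{(-1)^j(s-j)^je^{s-j}}{j!},\qquad s\ge0,
\]
the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$~\cite{feller}. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\alpha,L)=\min_{s\ge1}\frac{L-1+\alpha+\alpha\int_0^sN(u)\,du}{N(s)} .
\end{equation}

\begin{theorem}[Bound for all pools]\label{thm:stream}
Under (A1) and (A2), for every $T\ge1$,
\[
V_T\le\Gamma+\lambda+2\sqrt{\alpha\lambda}+\frac{L(1+n\eta_K)^2}{2\eta_1\sqrt{\alpha\lambda}\;T}.
\]
Moreover, $|\Gamma-\sqrt{\alpha(L-1+\alpha)}|\le\alpha$, and $\Gamma=\alpha+(L-1)/e$ when $L-1\le\alpha e/(e-1)$.
\end{theorem}

The constant $1/e$ also appears in the prophet inequality for bounded martingales~\cite{hillkertz}. That analogy guides our lower bound, in which experts with widely separated rates act like conditional quantiles along a filtration.

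A finite threshold grid typically breaks (A2). The algorithm can restore it by drawing one random number per day.

\begin{corollary}[Distribution-free control]\label{cor:dither}
Assume only (A1), and fix $h>0$. Draw $\xi_t$ uniformly from $[0,h]$, independently of the past and of $v_t$. Let every expert propose, and learn from, the threshold $Q_t((1+h)x_t^k-\xi_t)$. Then Theorems~\ref{thm:pool} and~\ref{thm:stream} hold for the dithered feedback curves with $L=1+1/h$.
\end{corollary}

Indeed, $x\mapsto v_t((1+h)x-\xi_t)$ satisfies (A1). Its mean over $\xi_t$ is the average of $v_t$ over an interval of length $h$ ending at $(1+h)x$, and is therefore $(1+h)/h$-Lipschitz. The theorems are proved in the appendices.

\section{Worst-Case Streams}

\subsection{Problem Setting}

We test the bounds on explicit streams. A stream is \emph{seasonal} if $v_t(x)=\one\{x>\beta_t\}$, where the $\beta_t\in[0,1]$ are independent and their laws are periodic in $t$. It is $L$-smooth when these laws have densities at most $L$. Such a stream is fixed in advance and does not react to the algorithm.

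\subsection{Main Results}

\textbf{Both constants are sharp.}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix $\alpha$, $d$ and $w$. The following hold for every initialization.\\
\emph{(a)} For every pool with $\alpha\eta_K\le1/2$ and every $L\ge2$, some $L$-smooth seasonal stream has
\[
\liminf_{T\to\infty}V_T\ge\Lambda-\frac{4\alpha K}{1-\alpha}\Big(\frac RL+(n+1)\eta_K\Big).
\]
\emph{(b)} Let $L>1$ and $\Gamma(\alpha,L)\le\alpha+(1-\alpha)/e$. For every $\varepsilon>0$, there are a pool with $\eta_K\le\varepsilon$ and an $L$-smooth seasonal stream with $\liminf_TV_T\ge\Gamma-\varepsilon$.
\end{theorem}

Fix the ratios of the rates, let $\eta_K\to0$, and take $L=\eta_K^{-1/2}$. By Theorem~\ref{thm:pool} and part (a), the worst long-run violation frequency is $\Lambda+O(\sqrt{\eta_K})$. If $L$ is fixed in the range of part (b) instead, the worst case over all pools with rates at most $\varepsilon$ tends to $\Gamma$ as $\varepsilon\to0$. Table~\ref{tab:values} lists some values.

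\begin{table}[h]
\centering
\caption{Leading terms of the violation bounds at $\alpha=0.10$, evaluated from the formulas.}
\label{tab:values}
\begin{tabular}{lcc}
\toprule
Setting & Union bound & This paper\\
\midrule
CARM rates $\{0.001,0.005,0.02,0.1\}$ & 0.4 & 0.295\\
DtACI rates $\{0.001,0.002,0.004,\dots,0.128\}$ & 0.8 & 0.371\\
Any $K\ge10$, $R\le2$ & 1 & 0.160\\
Any $K\ge10$, $R\le100$ & 1 & 0.432\\
\midrule
Any $K\ge10$, any $R$, $L=1.1$ & 1 & 0.137\\
Any $K\ge10$, any $R$, $L=1.5$ & 1 & 0.244\\
Any $K\ge10$, any $R$, $L=2$ & 1 & 0.331\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Exponential weights do not avoid the worst case.}
CARM gives each expert a weight proportional to the exponential of minus its cumulative matured loss. A day with risk $r$ costs $(\alpha-r)^2$ if $r\le\alpha$, and $r-\alpha$ otherwise.

\begin{proposition}\label{prop:weights}
Take any pool, any $L$-smooth seasonal stream and any $\varepsilon>0$. There are a two-pixel masking problem and a fixed increasing link that almost surely generate this feedback and for which CARM's weights give
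\[
\E\,\mathrm{VR}\ge V_T-\varepsilon,\qquad \mathrm{Risk}=\alpha+(1-\alpha)\mathrm{VR}\qquad\text{for all }T.
\]
The same holds for uniform weights.
\end{proposition}

In the limit of part (a), the worst mean mask risk is therefore exactly
\begin{equation}\label{eq:risk}
\alpha+(1-\alpha)\Lambda=1-(1-\alpha)^2\,\theta_2\cdots\theta_K .
\end{equation}
To meet a user-facing level $\alpha_{\mathrm u}$ in this limit, one should choose $\alpha$ so that \eqref{eq:risk} equals $\alpha_{\mathrm u}$. The theorem of~\cite{carm} is stated with $\alpha=1-\sqrt{1-\alpha_{\mathrm u}}$, whereas its proof uses the smaller level that solves $\alpha+(1-\alpha)K\alpha=\alpha_{\mathrm u}$. For a guarantee covering all links, \eqref{eq:risk} shows that the stated level suffices only when all rates coincide. On smooth streams, the level in the proof is smaller than necessary for every $K\ge2$.

\subsection{Ablation Studies}

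\textbf{Effect of removing smoothness.}
Without (A2) or dithering, the union bound is attained on a constant stream. Take $d=0$, $w=1$, $\eta_K\le1/2$, $\beta_t\equiv1/2$ and $x_1^k=1/2+\eta_k(\alpha-(k-1)/K)$. The numbers $(x_t^k-1/2)/\eta_k$ stay in $(\alpha-1,\alpha]$ and advance by $\alpha$ modulo one, so they remain equally spaced on this circle. An expert violates exactly when its point lies in $(0,\alpha]$, which happens with long-run frequency $\alpha$. That arc holds at most one point if $K\alpha\le1$, and at least one otherwise. Hence $V_T\to\min\{1,K\alpha\}$.

\textbf{Sensitivity to step size and delay.}
The bounds are informative when $\lambda$ is small. With immediate feedback, dither width $h=1/4$ and any number of rates in $[10^{-4},10^{-2}]$, Corollary~\ref{cor:dither} gives $\limsup_TV_T<0.49$ at $\alpha=0.1$ on every stream. For the experimental settings of~\cite{carm} ($\eta_K=0.1$, $d=7$, $w=60$), the remainders exceed one. The first row of Table~\ref{tab:values} thus describes that pool only after its rates are scaled down.

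\section{Conclusion}

We determined the price of aggregating multi-rate conformal experts with unrestricted weights on smooth streams, in the limit of small steps. It is the product formula \eqref{eq:Lambda} when the ratios of the rates are fixed, and the renewal formula \eqref{eq:Gamma} when the smoothness is fixed. Refining a grid of rates has a bounded cost, while widening it by a factor $R$ costs at most $\alpha\ln R$.

Several questions remain open. When $\Gamma>\alpha+(1-\alpha)/e$, we prove only the upper bound, and we do not determine the worst case with the pool and $L$ both fixed. Proposition~\ref{prop:weights} uses a steep fixed link, so it does not describe CARM's empirical link or its behavior on satellite data. We also do not bound the trusted area lost to dithering.

\appendices

\section{Proof of Theorem~\ref{thm:pool}}

\begin{proof}
\emph{Step 1 (removing the delay).}
We use virtual iterates, a standard device in delayed optimization~\cite{mania}. Let $\kappa_i$ be the fraction of the lags $d,\dots,d+w-1$ that are at least $i$. Then $\kappa_0=1$, $\sum_{i\ge1}\kappa_i=n-1$, and \eqref{eq:update} gives lag $i$ the weight $\kappa_i-\kappa_{i+1}$. Hence $y_t^k:=x_t^k+\eta_k\sum_{i\ge1}\kappa_i(\alpha-v_{t-i}^k)$ satisfies
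\begin{gather}
y_{t+1}^k=y_t^k+\eta_k(\alpha-v_t^k),\label{eq:y}\\
-(1-\alpha)(n-1)\eta_k\le y_t^k-x_t^k\le\alpha(n-1)\eta_k.\label{eq:gap}
\end{gather}
By (A1), $y^k$ can decrease only when $x_t^k>0$ and can increase only when $x_t^k\le1$. Induction gives
\begin{equation}\label{eq:range}
-(1-\alpha)n\eta_k\le y_t^k\le1+\alpha n\eta_k .
\end{equation}

\emph{Step 2 (coefficients).}
Let $\pi_k=\theta_{k+1}\cdots\theta_K$, so that $\pi_K=1$ and $(1-\alpha)\pi_1=1-\Lambda$. Put $a_K=1/\eta_K$ and $a_k=\pi_k/\eta_k-\pi_{k+1}/\eta_{k+1}$ for $k<K$. Then $\sum_{k\ge j}a_k=\pi_j/\eta_j$, and for $k<K$,
\[
a_k\eta_k=(1-\alpha)\pi_{k+1}\Big(1-\frac{\eta_k}{\eta_{k+1}}\Big)=\frac{1-\alpha}{\alpha}(\pi_{k+1}-\pi_k)\ge0 .
\]
Telescoping the second expression yields, for every $j$,
\begin{equation}\label{eq:coef}
\alpha\sum_{k}a_k\eta_k=\Lambda,\qquad
\alpha\sum_{k<j}a_k\eta_k-(1-\alpha)\eta_j\sum_{k\ge j}a_k=\Lambda-1 .
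\end{equation}
The first expression gives $a_k\eta_k^2\le\eta_{k+1}-\eta_k$ for $k<K$, so $\sum_ka_k\eta_k^2\le2\eta_K$.

\emph{Step 3 (binary feedback).}
Write $\hat x^k=\max_{i\le k}x^i$ and $\hat y^k=\max_{i\le k}y^i$, and define the convex function $\Phi(y)=\sum_ka_k\hat y^k$. Fix a day and drop its index. For a nondecreasing $f:\mathbb R\to[0,1]$, let $y_f^k=y^k+\eta_k(\alpha-f(x^k))$ and
\[
e_k(f)=\int_{(n-1)\eta_k}^{n\eta_k}\big[f(\hat x^k)-f(\hat x^k-s)\big]\,ds\ge0 .
\]
We claim that
\begin{equation}\label{eq:drift}
f(\hat x^K)+\Phi(y_f)-\Phi(y)\le\Lambda+\sum_ka_ke_k(f).
\end{equation}

Suppose first that $f$ takes values in $\{0,1\}$. We always have $\hat y_f^k-\hat y^k\le\alpha\eta_k$. If $f(\hat x^K)=0$, this and the first identity in \eqref{eq:coef} prove the claim.

Otherwise, let $j$ be the smallest index with $f(x^j)=1$. By the second identity in \eqref{eq:coef}, it suffices to show that, for $k\ge j$ and $i\le k$,
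\begin{equation}\label{eq:fall}
y_f^i-\hat y^k+(1-\alpha)\eta_j\le e_k(f).
\end{equation}
If $f(x^i)=1$, then $\eta_i\ge\eta_j$ and the left side is nonpositive. If $f(x^i)=0$, put $\Delta=\hat x^k-x^i$. We have $\hat y^k-y^i\ge0$, and \eqref{eq:gap} gives $\hat y^k-y^i\ge\Delta-(n-1)\eta_k$. The left side of \eqref{eq:fall} is therefore at most $\eta_k-(\Delta-(n-1)\eta_k)_+$. Since $f(\hat x^k)=1$, the integrand of $e_k(f)$ equals one for all $s\ge\Delta$, so $e_k(f)$ is at least this quantity.

\emph{Step 4 (general feedback).}
A general $f$ is the average over $u\in(0,1)$ of the nondecreasing binary functions $\one\{f>u\}$. The term $\Phi(y_f)$ is convex in $f$, and all other terms of \eqref{eq:drift} are affine in $f$. Jensen's inequality extends \eqref{eq:drift} to all $f$.

\emph{Step 5 (summation).}
Apply \eqref{eq:drift} with $f=v_t$, for which $y_f=y_{t+1}$. The states $x_t^k$ are $\mathcal F_{t-1}$-measurable, so (A2) gives $\E\,e_k(v_t)\le L(n-\frac12)\eta_k^2$. By Step 2,
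\[
\sum_ka_k\E\,e_k(v_t)\le L\eta_K(2n-1)=L\eta_K(2d+w).
\]
By \eqref{eq:range}, $\Phi(y_1)-\Phi(y_{T+1})\le\sum_ka_k(1+n\eta_k)\le1/\eta_1+n/\alpha$. Summing over $t$ proves the bound on $V_T$.

Finally, the weighted AM--GM inequality gives $\theta_k\ge(\eta_{k-1}/\eta_k)^\alpha$ for $k\ge2$. Thus $1-\Lambda\ge(1-\alpha)R^{-\alpha}\ge1-\alpha-\alpha\ln R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stream}}\label{app:stream}

\begin{proof}
\emph{Step 1 (one inequality per level).}
Let $\delta=n\eta_K$ and $\Psi_t(z)=\max_k(y_t^k-z)_+/\eta_k$. On every stream,
\begin{equation}\label{eq:sun}
\Psi_{t+1}(z)-\Psi_t(z)\le\alpha\one\{z<\hat x_t+\delta\}-v_t(z)\one\{z\le\hat x_t-\delta\}.
\end{equation}
To see this, note that the increment never exceeds $\alpha$, and that $y_{t+1}^k\le x_t^k+\alpha n\eta_k$ by \eqref{eq:y} and \eqref{eq:gap}. If $z\ge\hat x_t+\delta$, it follows that $\Psi_{t+1}(z)=0$.

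Now let $z\le\hat x_t-\delta$. Applying \eqref{eq:gap} to the highest expert gives $\Psi_t(z)\ge n-(1-\alpha)(n-1)$, so
\[
A:=\Psi_t(z)+\alpha-v_t(z)\ge\alpha n>0 .
\]
An expert with $x_t^k\ge z$ has $v_t^k\ge v_t(z)$ and hence $(y_{t+1}^k-z)/\eta_k\le A$. An expert with $x_t^k<z$ has $(y_{t+1}^k-z)/\eta_k\le\alpha n\le A$. Thus $\Psi_{t+1}(z)\le A$, which proves \eqref{eq:sun}.

\emph{Step 2 (the renewal function).}
Set $N=0$ on $(-\infty,0)$, and let primes denote right derivatives. Conditioning on the first summand gives $N(s)=1+\int_{s-1}^sN$ for $s\ge0$, so $N'(s)=N(s)-N(s-1)$. Wald's identity gives $2s\le N(s)\le2s+2$. The ratio in \eqref{eq:Gamma} therefore tends to infinity, and its minimum is attained at some $S\ge1$.

Let $\rho=N'/N$. Then $\rho=1$ on $[0,1)$, and $\rho(s)=1-\exp(-\int_{s-1}^s\rho)<1$ for $s\ge1$. Hence $\rho$ is continuous on $[1,\infty)$, where
\[
\rho'(s)=(1-\rho(s))(\rho(s)-\rho(s-1)).
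\]
This is negative on $[1,2)$. If $s_0\ge2$ were the first point with $\rho(s_0)\ge\rho(s_0-1)$, then $\rho$ would be strictly decreasing on $[1,s_0]$, a contradiction. So $\rho$ is strictly decreasing on $[1,\infty)$.

\emph{Step 3 (spacing the levels).}
Let $\phi(s)=\Gamma N(s)-\alpha\int_0^sN$ for $s\ge0$, and $\phi(s)=0$ for $s<0$. The renewal equation and its integral give, for $s\ge0$,
\begin{equation}\label{eq:phi}
\phi(s)-\int_{s-1}^s\phi=\Gamma-\alpha s,\qquad \phi'(s)=\phi(s)-\phi(s-1)-\alpha .
\end{equation}
By \eqref{eq:Gamma}, the maximum of $\phi$ on $[1,\infty)$ is $\phi(S)=L-1+\alpha$. If $S>1$, then $\phi'(S)=0$, and $\phi'=N(\Gamma\rho-\alpha)$ is positive on $[0,S)$ by Step 2. If $S=1$, then $\phi(s)=\alpha+(L-1)e^{s-1}$ on $[0,1]$. In both cases $\phi$ is nondecreasing on $(-\infty,S]$, and it is strictly increasing on $[0,S]$ if $L>1$.

Put $\nu=2\sqrt{\alpha\lambda}$. Define $\psi(s)=\phi(\min\{s,S\})+\nu s$ for $s\ge0$, and $\psi(s)=0$ for $s<0$.

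\emph{Step 4 (a pointwise bound).}
Let $F:\mathbb R\to[0,1]$ be nondecreasing and $1$-Lipschitz, with $F(0)=0$ and $F(L)=1$. We claim that, for all $s\ge0$,
\begin{equation}\label{eq:dual}
W(s):=F(\psi(s))+\alpha s-\int_0^sF(\psi(u))\,du\le\Gamma+\nu/2 .
\end{equation}
For $s\le S$, we use that $F\circ\psi$ is nonnegative and vanishes on $(-\infty,0)$. Together with \eqref{eq:phi}, this gives
\[
W(s)-\alpha s\le\int_{s-1}^s\big[F(\psi(s))-F(\psi(u))\big]du\le\psi(s)-\int_{s-1}^s\psi\le\Gamma-\alpha s+\nu/2 .
\]
For $s>S$, we have $\psi(s)=L-1+\alpha+\nu s$. Where $\psi(s)<L$, the Lipschitz property gives $F(\psi(s))\ge1-(L-\psi(s))\ge\alpha+\nu$, so $W'\le\nu+\alpha-F\circ\psi\le0$ almost everywhere. Where $\psi(s)>L$, we have $W'=\alpha-1<0$. Since $W$ is Lipschitz, \eqref{eq:dual} follows.

\emph{Step 5 (combining the levels).}
Let $\bar\Psi_t=\int_0^\infty\Psi_t(\psi(s)/L)\,ds$. By \eqref{eq:range} and $\psi(s)\ge\nu s$,
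\[
0\le\bar\Psi_t\le L(1+\delta)^2/(\nu\eta_1).
\]
Condition on $\mathcal F_{t-1}$. The function $F(x)=\E[v_t(x/L)\mid\mathcal F_{t-1}]$ satisfies the hypotheses of Step 4. Let $\sigma$ be the length of $\{s\ge0:\psi(s)\le L\hat x_t-\lambda\}$. Then $L\hat x_t-\lambda\le\psi(\sigma)$, so
\[
\E[v_t(\hat x_t)\mid\mathcal F_{t-1}]\le F(\psi(\sigma))+\lambda .
\]
Since $\psi'\ge\nu$, the set $\{s\ge0:\psi(s)<L\hat x_t+\lambda\}$ has length at most $\sigma+2\lambda/\nu$. Integrating \eqref{eq:sun} at $z=\psi(s)/L$ gives
\[
\E[\bar\Psi_{t+1}-\bar\Psi_t\mid\mathcal F_{t-1}]\le\alpha\sigma+\frac{2\alpha\lambda}\nu-\int_0^\sigma F(\psi(u))\,du .
\]
By \eqref{eq:dual}, the right sides of the last two displays sum to at most $\Gamma+\nu/2+\lambda+2\alpha\lambda/\nu=\Gamma+\lambda+2\sqrt{\alpha\lambda}$. Summing over $t$ proves the bound on $V_T$.

\emph{Step 6 (evaluating $\Gamma$).}
Let $c=L-1+\alpha$. By the bounds on $N$, the ratio in \eqref{eq:Gamma} is at least $(c+\alpha s^2)/(2s+2)\ge\sqrt{\alpha c}-\alpha$. It is at most $\alpha+(c+\alpha s^2)/(2s)$, which equals $\alpha+\sqrt{\alpha c}$ at $s=\sqrt{c/\alpha}\ge1$.

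At $s=1$ the ratio is $\gamma=\alpha+(L-1)/e$. If $L-1\le\alpha e/(e-1)$, then $\gamma\rho(s)\le\gamma(1-1/e)\le\alpha$ for $s\ge1$. Hence $\gamma N(s)-\alpha\int_0^sN$ is nonincreasing on $[1,\infty)$ and never exceeds $c$ there. This means $\Gamma=\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Each season opens with a calm period in which all experts rise. The safe level then descends in steps, and the experts violate in turn from the fastest to the slowest.

\emph{Step 1 (the season).}
Let $P=\lfloor1/(2\alpha\eta_K)\rfloor\ge1/(4\alpha\eta_K)$. For $0\le k\le K$, put $t_k=P\theta_1\cdots\theta_k$ and $\ell_k=\alpha\eta_kt_k$. Then $t_0-t_K=P\Lambda$, $\ell_0=0$, $\ell_K\le1/2$, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:stair}
\ell_k-\ell_{k-1}=(1-\alpha)\eta_k(t_{k-1}-t_k)\ge0 .
\end{equation}
Number the days of a season $u=0,\dots,P-1$. The level of day $u$ is $\ell_K$ if $u<t_K$, and $\ell_{k-1}$ if $t_k\le u<t_{k-1}$. Let $\beta$ be the level plus an independent uniform variable on $[0,1/L]$.

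\emph{Step 2 (ascent).}
Fix a season and an expert $k$, and index its states by $u$. We claim that
\[
y_u^k\ge\alpha\eta_k\min\{u,t_k\}-(1-\alpha)n\eta_k\qquad\text{for }0\le u\le\lceil t_k\rceil .
\]
At $u=0$ this is \eqref{eq:range}. On a day $u<t_k$ without a violation, $y^k$ rises by $\alpha\eta_k$. On such a day with a violation, $x_u^k>\ell_k$, so $y_{u+1}^k\ge\ell_k-(1-\alpha)n\eta_k$ by \eqref{eq:y} and \eqref{eq:gap}. The claim follows by induction.

\emph{Step 3 (descent).}
The state $y^k$ falls by at most $(1-\alpha)\eta_k$ per day. For $t_k\le u<t_{k-1}$, Step 2, \eqref{eq:gap} and \eqref{eq:stair} give
\[
x_u^k\ge\ell_{k-1}+(1-\alpha)\eta_k(t_{k-1}-u)-n\eta_k .
\]
So expert $k$ violates whenever $t_k\le u<t_{k-1}-z$, where $z=(1/(L\eta_1)+n)/(1-\alpha)$. Every season therefore has at least $P\Lambda-K(z+1)$ days on which the envelope violates. Dividing by $P$ proves part (a).
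\end{proof}

\begin{proof}[Proof of part (b)]
We find a mixture of uniform laws for which the argument of Appendix~\ref{app:stream} is tight, and then arrange its components on nested time scales. The symbols $S$ and $\phi$ are as in that appendix.

\emph{Step 1 (the mixture).}
Define a probability measure $\mu$ on $[0,S]$ by $\mu([s,S])=G(s):=N(S-s)/N(S)$. It has an atom at $S$ and a bounded density $g$ on $[0,S)$. Since $N'(s)=N(s)-N(s-1)$,
\begin{equation}\label{eq:mu}
g(s)=\mu([s,s+1))\qquad\text{for almost every }s\in[0,S].
\end{equation}
Let $b(u)=\phi(u-1)$ for $u<S$, and $b(S)=L-1$. If $S>1$, then $\phi'(S)=0$ and \eqref{eq:phi} give $\phi(S-1)=L-1$. If $S=1$, then $\phi'(1)\le0$ gives $L-1\le\phi(0)$. In both cases $0\le b\le L-1$, and for $0<s\le u\le S$,
\begin{equation}\label{eq:order}
b(u)<\phi(s)\iff u<s+1 .
\end{equation}

On $[0,1)$ we have $\phi'(s)=(\Gamma-\alpha)e^s\le1-\alpha$, by the hypothesis on $\Gamma$. For $s\ge1$ we have $\phi'(s)=\int_{s-1}^s\phi'-\alpha$, so the supremum of $\phi'$ on $[0,S]$ equals its supremum on $[0,1)$. By \eqref{eq:phi}, $\phi(u)-b(u)\le1$ for $u<S$, and $\phi(S)-b(S)=\alpha$. The uniform law on $[b(u),b(u)+1]$ therefore has distribution function $(x-b(u))_+$ for all $x\le\phi(u)$.

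\emph{Step 2 (two identities).}
Let
\[
I(s)=\int_{[s,S]}\big[(\phi(s)-b(u))_+-\alpha\big]\,\mu(du).
\]
This function is Lipschitz on $[0,S]$, and $I(S)=0$. By \eqref{eq:phi}, \eqref{eq:order} and \eqref{eq:mu},
\[
I'(s)=-\phi'(s)g(s)+\phi'(s)\mu([s,s+1))=0
\]
almost everywhere, so $I\equiv0$. Also, \eqref{eq:order} gives $\int_0^u(\phi(s)-b(u))_+\,ds=\int_{u-1}^u\phi-b(u)$. With \eqref{eq:phi}, this yields
\[
\phi(u)-b(u)=\Gamma+\int_0^u\big[(\phi(s)-b(u))_+-\alpha\big]ds .
\]
Integrating against $\mu$ and exchanging the integrals gives
\begin{equation}\label{eq:value}
\int(\phi-b)\,d\mu=\Gamma+\int_0^SI(s)\,ds=\Gamma .
\end{equation}

\emph{Step 3 (a slow expert reaches the quantile of a block).}
Consider a block of $P$ laws for $\beta$ whose average distribution function $\bar F$ is below $\alpha$ on $(-\infty,q)$, where $q\le1$. Fix $\varepsilon,\zeta>0$. We claim that the following holds for all small enough $\eta$ and then all large enough $m$. Over $m$ independent repetitions of the block, after any history, an expert with rate $\eta$ has $x_t<q-4\varepsilon$ on an expected fraction at most $\zeta$ of the days.

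Put $\gamma=\alpha-\bar F(q-\varepsilon)>0$ and require $\eta(P+n)\le\varepsilon$. During one repetition, $x_t$ then stays within $\varepsilon$ of the starting value of $y$. Let $Z_i=(q-2\varepsilon-y)_+$ at the start of repetition $i$, and let $\Delta_i$ be the change in $y$ over that repetition. We have $Z_{i+1}\le|Z_i-\Delta_i|$ and $|\Delta_i|\le\eta P$. If $Z_i>0$, then $x_t\le q-\varepsilon$ throughout the repetition, so $\Delta_i$ has conditional mean at least $\eta P\gamma$. Hence
\[
\E Z_{i+1}^2\le\E Z_i^2-2\eta P\gamma\,\E Z_i+\eta^2P^2 .
\]
Since $Z_1\le1+n\eta$ by \eqref{eq:range},
\[
\frac1m\sum_{i=1}^m\E Z_i\le\frac{\eta P}{2\gamma}+\frac{(1+n\eta)^2}{2m\eta P\gamma}.
\]
A day with $x_t<q-4\varepsilon$ forces $Z_i>\varepsilon$, so Markov's inequality proves the claim.

\emph{Step 4 (nested seasons).}
The function $G$ is continuous and strictly decreasing on $[0,S]$. We can therefore choose $0=s_1<\dots<s_K<S$ such that every $G(s_k)$ is rational and $\phi$ varies by at most $\varepsilon$ on each cell. The cells are $C_k=[s_k,s_{k+1})$ for $k<K$ and $C_K=[s_K,S]$. On a day of \emph{type $k$}, draw $u$ from $\mu(\cdot\mid C_k)$ and then draw $L\beta$ uniformly from $[b(u),b(u)+1]$. Then $\beta\in[0,1]$ has density at most $L$.

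We build blocks $B_K,\dots,B_1$ such that $B_k$ contains the types $j\ge k$ in proportions $\mu(C_j)/G(s_k)$. Let $B_K$ be one day of type $K$, and suppose $B_k$ is given. Its average distribution function equals $\alpha$ at $q_k=\phi(s_k)/L$, because $I(s_k)=0$. It vanishes at $0$ and is convex on $[0,q_k]$ by Step 1, so it is below $\alpha$ to the left of $q_k$.

Apply Step 3 with $\zeta=\varepsilon/K$ to choose $\eta_k$ and $m_k$, taking $\eta_k$ smaller than $\varepsilon$ and than all rates already chosen. For $k\ge2$, let $B_{k-1}$ consist of $m_k$ copies of $B_k$ followed by $m_k|B_k|\mu(C_{k-1})/G(s_k)$ days of type $k-1$. We enlarge $m_k$ to make this number an integer. The stream repeats $B_1$ forever.

\emph{Step 5 (counting violations).}
Type $k$ has long-run frequency $\mu(C_k)$, and all its days lie in disjoint runs of $m_k$ copies of $B_k$. By Step 3, the days of type $k$ with $x_t^k<q_k-4\varepsilon$ have expected long-run frequency at most $\varepsilon/K$. On every other day of type $k$, expert $k$ violates with conditional probability at least
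\[
\int(\phi-b)\,d\mu(\cdot\mid C_k)-(1+4L)\varepsilon .
\]
Summing over $k$ and using \eqref{eq:value} gives $\liminf_TV_T\ge\Gamma-(2+4L)\varepsilon$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Take $Q_t(x)=e^{cx}$ with $c>0$. The first pixel has uncertainty $0$ and distortion $\alpha$. The second has uncertainty $e^{c\beta_t}$ and distortion $1$. Then $r_t(Q_t(x))=\alpha+(1-\alpha)\one\{x\ge\beta_t\}$, which proves the identity for $\mathrm{Risk}$. Ties have probability zero, so the experts receive the given feedback and incur the losses $(1-\alpha)v_t^k$.

By \eqref{eq:y} and \eqref{eq:range}, each count $\sum_{j=1}^tv_j^k$ is within $1/\eta_1+n$ of $\alpha t$. The cumulative losses of any two experts thus differ by a bounded amount. All weights are therefore at least some $\omega_0>0$ that depends on neither $t$ nor $c$, and the same is true of uniform weights.

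It follows that $\tau_t\ge\omega_0e^{c\hat x_t}$. The deployed mask violates whenever $\beta_t\le\hat x_t-\ln(1/\omega_0)/c$, so (A2) gives $\E\,\mathrm{VR}\ge V_T-L\ln(1/\omega_0)/c$. Taking $c$ large completes the proof.
\end{proof}

\end{document}
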